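# Distributed Spectrum-Adaptive Design for Support Vector Machines, with Tight Deterministic Gradient Complexity for Matrix-Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how many gradient exchanges are needed to train a support vector machine with an unpenalized bias over a jointly connected network. We first solve a more general problem. For convex functions that are smooth with respect to a matrix $H$ and have a minimizer in a given ball, we determine the deterministic first-order oracle complexity, up to absolute constants, for every $H$. The optimal algorithm does not need to know $H$. We then apply it to support vector machines with features in the unit ball and regularization $\mu\le1$. If the $l$-th eigenvalue of the second moment matrix of the data is at most $l^{-\alpha}$, which always holds for $\alpha=1$, accuracy $\varepsilon$ is reached after $O((\mu\varepsilon)^{-1/(\alpha+2)})$ network-wide exchanges. Further unpenalized parameters have only an additive cost. When agents may relay all gradients, the number of rounds is optimal in order among gradient-span protocols. Local computation is not counted.

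**Key Words:** Distributed algorithm, support vector machine, oracle complexity, matrix smoothness, switching topology.

## 1 Introduction

Classification data are often collected by many agents and cannot be pooled. The support vector machine (SVM) [1] is a basic test of whether such agents can learn a common model without a center.

Several distributed designs are available. The method of [2] applies the alternating direction method of multipliers on a fixed graph. Wang, Lin and Hong [3] allow the graph to switch, and base their design on subgradients so that no support vector is transmitted. Following [4], they assume a strongly convex objective. However, their regularizer omits the bias, and the objective is piecewise linear in that direction. The loss also curves very differently along different principal directions of the data. Scalar curvature constants describe neither effect.

With scalar constants, accuracy $\varepsilon$ for a nonsmooth $\mu$-strongly convex problem costs of order $(\mu\varepsilon)^{-1/2}$ exchanges, and this is optimal for general losses [5, 6]. Unpenalized variables can be treated by an outer cutting-plane loop as in [7], which multiplies the costs of the two loops. For centralized hard-margin classification with margin $\rho$, about $\rho^{-2/3}$ matrix-vector products suffice [8, 9], which corresponds to our exponent for $\alpha=1$. For quadratic objectives, conjugate gradients exploit the whole spectrum without knowing it [10]. The nonquadratic extensions that we know of need further structure, such as a Lipschitz Hessian [11] or a splitting into noninteracting blocks [12].

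The aim of this paper is to find what an uneven spectrum costs when only convexity and matrix smoothness are assumed, and to use the answer for distributed SVMs. The contributions are the following:

- **Gradient complexity for every spectrum.** Let $f$ be convex and smooth with respect to a matrix with eigenvalues $h_1,h_2,\dots$, with a minimizer within distance $R$ of the starting point. Up to absolute constants, the best deterministic method needs in the worst case
$$\min\Big\{n\ge1:\ \sum_l\ln_+\frac{h_lR^2}{\varepsilon n^2}\le n\Big\}$$
evaluations of $(f,\nabla f)$ (Theorems 1 and 3). One algorithm, which knows only $R$ and $\varepsilon$, attains this for all matrices.
- **Distributed design with an unpenalized bias.** For bounded features with eigenvalue decay $l^{-\alpha}$, $M$ agents on a $B$-jointly connected network need $O(MB(\mu\varepsilon)^{-1/(\alpha+2)})$ rounds if a message may carry $M$ gradients (Theorem 2 and Corollary 1). For small $\mu\varepsilon$ and $\varepsilon<1/4$, no gradient-span protocol has a better worst-case order (Theorem 4).

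Several ideas are borrowed. The alternative between descent and progress in localization comes from linear coupling [13], and [14] also combines gradient and cutting-plane methods. Comparison with a Gaussian is standard in online Bayesian analysis [15]. The determinant argument is of quasi-Newton type [16], and [8] also learns a matrix from failed smoothness tests. The lower bounds build on the resisting oracles of [17, 18] and the split chain of [5].

Section 2 gives preliminaries and the formulation. Section 3 presents the algorithms and their convergence analysis. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

Write $\|\cdot\|$ for the Euclidean norm, $t_+=\max\{t,0\}$ and $\ln_+t=\ln\max\{t,1\}$. For a matrix $S\succeq0$ with eigenvalues $s_l$, define
$$\nu(S)=\min\Big\{n\in\{1,2,\dots\}:\ \sum_l\ln_+(s_l/n^2)\le n\Big\}.\tag{1}$$
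The inequality in (1) then holds for every $n\ge\nu(S)$.

Given $H\succeq0$, a differentiable convex function $f$ on $\mathbf R^d$ is *$H$-smooth* if
$$f(z')\le f(z)+\langle\nabla f(z),z'-z\rangle+\tfrac12(z'-z)^\top H(z'-z),\quad\forall z,z'.$$
An *oracle call* returns $f(z)$ and $\nabla f(z)$. We use three standard facts.

**(F1)** If $f$ is convex and $H$-smooth with $H\succ0$, and $r=\nabla f(z')-\nabla f(z)$, then $r^\top H^{-1}r\le\langle r,z'-z\rangle$. This is cocoercivity after a linear change of variables.

**(F2)** Under a log-concave probability density, every closed halfspace containing the centroid has probability at least $1/e$ [19].

**(F3)** For probability measures $q\ll\pi$ and a function $0\le\omega\le1$, Jensen's inequality gives
$$-\ln\int\omega\,d\pi\le\mathrm{KL}(q\|\pi)+\mathbf E_q[-\ln\omega].$$

The agents $1,\dots,M$, with $M\ge2$, communicate in rounds. In round $t$, one message of real numbers crosses each edge of a directed edge set $\mathcal E(t)$.

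**Assumption 1.** *The union of $\mathcal E(t)$ over any $B$ consecutive rounds is strongly connected. Each agent knows $M$, $B$ and its own index.*

This is the connectivity condition of [3]. Doubly stochastic weights are not needed.

### 2.2 Formulation

Agent $i$ holds $N_i$ examples with penalized features $x_{ij}\in\mathbf R^p$, unpenalized features $u_{ij}\in\mathbf R^k$, labels $y_{ij}\in\{-1,1\}$ and constants $c_{ij}\in[0,1]$. The agents minimize
$$F(w,b)=\frac\mu2\|w\|^2+\frac1M\sum_{i=1}^M\frac1{N_i}\sum_{j=1}^{N_i}\big(1-c_{ij}-y_{ij}(w^\top x_{ij}+b^\top u_{ij})\big)_+.\tag{2}$$
The *ordinary bias* is the case $k=1$, $u_{ij}=1$. This is the objective of [3] at consensus, divided by $\lambda M$, with $\mu=1/\lambda$.

**Assumption 2.** *We have $\|x_{ij}\|\le1$, $\|u_{ij}\|\le1$ and $0<\mu\le1$. Problem (2) has a minimizer with $\|b^*\|\le D$, where $D\ge1$ is known.*

**Remark 1.** For the ordinary bias one can take $D=1+\sqrt{2/\mu}$. Indeed, $F(0,0)\le1$, so only $\|w\|\le\sqrt{2/\mu}$ matters. The piecewise linear function $F(w,\cdot)$ is minimized at a breakpoint, and all breakpoints satisfy $|b|\le1+\|w\|$.

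Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of
$$\Sigma=\frac1M\sum_i\frac1{N_i}\sum_jx_{ij}x_{ij}^\top .$$
Since $\operatorname{tr}\Sigma\le1$, we have $\sigma_l\le1/l$. No agent is assumed to know $\Sigma$ or its spectrum.

## 3 Distributed Spectrum-Adaptive Support Vector Machines Algorithm

### 3.1 Minimization with an Unknown Smoothness Matrix

The basic routine keeps a current point $\xi$, a metric $Q$, and a log-concave weight on pairs $(v,s)$. Here $v$ is a candidate minimizer and $s$ is a candidate optimal value. Each iteration either doubles $\det Q$ or removes a constant fraction of the weight.

**Algorithm 1** (input $\xi_0,R,\varepsilon$).

Let $\Lambda=2R\|\nabla f(\xi_0)\|$. If $\Lambda\le\varepsilon$, return $\xi_0$. Otherwise run trials $n=1,2,4,\dots$ until one returns a point.

*Trial $n$.* Reject the trial at once if $\ln(2\Lambda/\varepsilon)>3n$. Otherwise set
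$$\beta=\varepsilon n,\quad L=\frac{8\varepsilon n^2}{R^2},\quad\eta^2=\frac{R^2}{64n},\quad\xi=\xi_0,\quad Q=LI,\quad\Phi\equiv0.$$
Let $\pi$ be the product of $N(\xi_0,\eta^2I)$ and the uniform law on $[f(\xi_0)-\Lambda,f(\xi_0)]$. Repeat the following steps.

1. Compute the centroid $(\bar v,\bar s)$ of the measure $\omega\,d\pi$, where
$$\omega(v,s)=\exp\Big(-\Phi(v,s)-\frac\beta{f(\xi)-s}\Big)\ \text{ if }s<f(\xi),\qquad\omega(v,s)=0\ \text{ otherwise}.$$
2. Set $\Delta=f(\xi)-\bar s$, $\theta=\Delta/(\beta+\Delta)$, $\tau=\theta(2-\theta)$, and
$$z=(1-\tau)\xi+\tau\bar v,\qquad g=\nabla f(z),\qquad z^+=z-Q^{-1}g.$$
3. Take the first step that applies.
   - *Curvature step.* If $f(z^+)>f(z)-\frac12g^\top Q^{-1}g$, put $r=\nabla f(z^+)-g$ and add $rr^\top/(r^\top Q^{-1}r)$ to $Q$.
   - *Descent step.* If $f(z^+)\le f(\xi)-\theta\Delta$, replace $\xi$ by $z^+$.
   - *Cut step.* Otherwise put $\ell(v,s)=f(z)+\langle g,v-z\rangle-s$ and $\delta=\ell(\bar v,\bar s)$, and add $(2\ell/\delta-1)_+$ to $\Phi$.
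4. Reject the trial if it has made more than $3n$ curvature steps. Return $\xi$ if its descent and cut steps together number $320n$.

**Theorem 1.** *Let $f$ be convex and $H$-smooth on $\mathbf R^d$, with a minimizer $\xi^*$ such that $\|\xi^*-\xi_0\|\le R$. Algorithm 1 stops after at most $2600\,\nu(HR^2/\varepsilon)$ oracle calls and returns $\xi$ with $f(\xi)-f(\xi^*)\le\varepsilon$.*

Write $f^*=f(\xi^*)$, and let $h_1\ge h_2\ge\cdots$ be the eigenvalues of $H$. Convexity gives $f^*\ge f(\xi_0)-\Lambda/2$. This justifies the initial test and shows that $Z=\int\omega\,d\pi$ is always positive. The first lemma shows that $\delta>0$, so $\Phi$ is well defined and convex, and $\omega\,d\pi$ is log-concave.

**Lemma 1.** *In a cut step, $\delta>0$ and $g^\top Q^{-1}g\le2\delta^2/\beta$.*

*Proof.* Put $\Gamma=g^\top Q^{-1}g$. We have $\bar v-z=\frac{1-\tau}\tau(z-\xi)$ and $\langle g,z-\xi\rangle\ge f(z)-f(\xi)$. Hence
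$$\delta\ge\frac{f(z)-f(\xi)}\tau+\Delta.$$
Since the first two steps do not apply, $f(z)\ge f(z^+)+\Gamma/2>f(\xi)-\theta\Delta+\Gamma/2$. Moreover, $\tau\le2\theta$, $1-\theta/\tau\ge(1-\theta)/2$ and $(1-\theta)\Delta=\theta\beta$. Therefore
$$\delta\ge\frac\Gamma{2\tau}+\Big(1-\frac\theta\tau\Big)\Delta\ge\frac\Gamma{4\theta}+\frac{\theta\beta}2.$$
The right side is positive and at least $\sqrt{\beta\Gamma/2}$. ∎

**Lemma 2.** *Each curvature step doubles $\det Q$. A trial with $n\ge\nu(HR^2/\varepsilon)$ is not rejected.*

*Proof.* Let $K$ have the eigenvectors of $H$ and the eigenvalues $\max\{1,8h_l/L\}$. Then $K\succeq I$, and $f$ is $(L/8)K$-smooth.

In a curvature step put $a=z^+-z$, so that $a^\top Qa=-\langle g,a\rangle=g^\top Q^{-1}g$. Convexity and the test give
$$\langle r,a\rangle\ge f(z^+)-f(z)-\langle g,a\rangle>\tfrac12a^\top Qa.$$
In particular $r\ne0$. Since $\langle r,a\rangle^2\le(r^\top Q^{-1}r)(a^\top Qa)$, we get $\langle r,a\rangle\le2r^\top Q^{-1}r$.

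The update is $\hat r\hat r^\top$ with $\hat r=r/\sqrt{r^\top Q^{-1}r}$. It doubles the determinant because $\hat r^\top Q^{-1}\hat r=1$. By (F1), $\hat r^\top K^{-1}\hat r\le L/4$. Using $\det(I+S)\le e^{\operatorname{tr}S}$ for $S\succeq0$, after $m$ updates we have
$$2^m=\det\Big(I+\frac1L\sum\hat r\hat r^\top\Big)\le\det\Big(K+\frac1L\sum\hat r\hat r^\top\Big)\le e^{m/4}\det K.$$
If $n\ge\nu(HR^2/\varepsilon)$, then $\ln\det K=\sum_l\ln_+\frac{h_lR^2}{\varepsilon n^2}\le n$. Thus $m\le n/(\ln2-1/4)<3n$.

Finally, $\|\nabla f(\xi_0)\|\le h_1R$, so
$$\ln\frac{2\Lambda}\varepsilon\le\ln(4n^2)+\ln_+\frac{h_1R^2}{\varepsilon n^2}\le3n.\qquad∎$$

**Lemma 3.** *If any trial returns a point $\xi$, then $f(\xi)\le f^*+\varepsilon$.*

*Proof.* We bound the final value of $Z$ from both sides.

No step increases $\omega$ anywhere. A cut step multiplies $\omega$ by at most $1/e$ on the halfspace $\{\ell\ge\delta\}$, which contains the centroid. A descent step does the same on $\{s\ge\bar s\}$. Indeed, the new weight vanishes for $s\ge f(z^+)$, while for $\bar s\le s<f(z^+)$,
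$$\frac\beta{f(z^+)-s}-\frac\beta{f(\xi)-s}=\frac{\beta\,(f(\xi)-f(z^+))}{(f(z^+)-s)(f(\xi)-s)}\ge\frac{\beta\theta\Delta}{(1-\theta)\Delta^2}=1.$$
By (F2), each such step multiplies $Z$ by at most $1-e^{-1}(1-e^{-1})<e^{-1/4}$. Initially $Z\le1$, so at the end
$$-\ln Z\ge80n.\tag{3}$$

Now let $\xi,Q,\Phi$ denote the final values, and suppose that $f(\xi)>f^*+\varepsilon$. Let $q$ be the product of $N(\xi^*,\eta^2LQ^{-1})$ and the uniform law on $[f^*,f^*+\varepsilon/2]$. This interval lies in $[f(\xi_0)-\Lambda,f(\xi_0)]$. Since $LQ^{-1}\preceq I$ and $\det(Q/L)\le2^{3n}$,
$$\mathrm{KL}(q\|\pi)=\frac{\|\xi^*-\xi_0\|^2}{2\eta^2}+\frac{\operatorname{tr}(LQ^{-1})-d+\ln\det(Q/L)}2+\ln\frac{2\Lambda}\varepsilon\le32n+2n+3n.$$
On the support of $q$ we also have $\beta/(f(\xi)-s)\le2n$.

Consider any cut $\ell$, with its $g$ and $\delta$. For $s\ge f^*$, convexity gives $\ell(v,s)\le Y:=\langle g,v-\xi^*\rangle$. Under $q$, the variable $Y$ is a centered Gaussian. The metric only increases and $\eta^2L=\beta/8$, so Lemma 1 gives
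$$\operatorname{Var}Y=\eta^2L\,g^\top Q^{-1}g\le\delta^2/4.$$
Since $(2t-1)_+\le(t_+)^2$, we obtain $\mathbf E_q(2\ell/\delta-1)_+\le\mathbf E_q(Y_+)^2/\delta^2\le1/8$. Hence $\mathbf E_q\Phi\le40n$.

By (F3), $-\ln Z\le37n+2n+40n=79n$, which contradicts (3). ∎

*Proof of Theorem 1.* Put $\nu=\nu(HR^2/\varepsilon)$. Trial $n$ has at most $324n$ iterations, each with two oracle calls. By Lemma 2, the last trial has $n<2\nu$, so the values of $n$ sum to less than $4\nu$. The number of calls is at most $1+2592\nu$. Lemma 3 gives the accuracy. ∎

**Remark 2.** Suppose that at most $k$ eigenvalues of $H$ exceed $h>0$. Then (1) gives
$$\nu(HR^2/\varepsilon)\le\Big\lceil\sqrt{hR^2/\varepsilon}+k\ln_+(h_1/h)\Big\rceil.$$
Thus the accelerated gradient cost and the cutting-plane cost add, even when the $k$ exceptional directions are unknown.

**Remark 3.** Step 1 needs no oracle call and no communication. The proof uses only that $\bar s<f(\xi)$ and that every closed halfspace containing $(\bar v,\bar s)$ carries at least $0.35$ of the weight. Approximate centroids obtained by sampling, as in [20], can therefore be substituted. We do not analyze the arithmetic cost.

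### 3.2 Distributed Design and Convergence Analysis

Fix $\varepsilon\in(0,1)$ and put $\kappa=D\sqrt{\mu/\varepsilon}$. Define
$$\xi=[w^\top,\ b^\top/\kappa]^\top,\qquad X_{ij}=[x_{ij}^\top,\ \kappa u_{ij}^\top]^\top.$$
As in [21], smooth the hinge by $\psi_\gamma(t)=\max_{0\le a\le1}(at-\gamma a^2/2)$. This function is convex and $1/\gamma$-smooth, and $t_+-\gamma/2\le\psi_\gamma(t)\le t_+$. Let
$$f_{i,\gamma}(\xi)=\frac\mu2\|\xi\|^2+\frac1{N_i}\sum_j\psi_\gamma(1-c_{ij}-y_{ij}X_{ij}^\top\xi),\qquad f_\gamma=\frac1M\sum_if_{i,\gamma}.$$

**Algorithm 2** (run by every agent).

Set $\xi^0=0$ and $J=\lceil\log_2(2/\varepsilon)\rceil$. For $l=0,\dots,J-1$, put $\Delta_l=2^{-l}$ and obtain $\xi^{l+1}$ by applying Algorithm 1 to $f_\gamma$, with $\gamma=\Delta_l/2$, starting point $\xi^l$, $R^2=5\Delta_l/(2\mu)$ and accuracy $\Delta_l/4$. Output the pair $(w,b)$ corresponding to $\xi^J$.

An oracle call at $z$ is answered by one *exchange*. Agent $i$ forms the report $(i,f_{i,\gamma}(z),\nabla f_{i,\gamma}(z))$. For $(M-1)B$ rounds, every agent forwards all reports of this call that it knows. It then averages them.

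**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 gives all agents the same $(w,b)$, with $F(w,b)-\min F\le\varepsilon$, after $(M-1)BT$ rounds, where*
$$T\le C\sum_{l=0}^{J-1}\nu(2^l\Sigma/\mu)+CkJ\ln\frac{2D}{\mu\varepsilon}\tag{4}$$
*and $C$ is an absolute constant. Each message contains at most $M$ reports.*

*Proof.* In every $B$ rounds, a report reaches a new agent unless all agents already have it. Thus every exchange is exact. Algorithm 1 is deterministic, so all agents make the same calls.

Let $\tilde F(\xi)=F(w,b)+\frac\varepsilon{2D^2}\|b\|^2$. Then $F\le\tilde F$, $\min\tilde F\le\min F+\varepsilon/2$, and $f_\gamma\le\tilde F\le f_\gamma+\gamma/2$.

We show by induction that $\tilde F(\xi^l)-\min\tilde F\le\Delta_l$. This holds for $l=0$, since $\tilde F\ge0$ and $\tilde F(0)\le1$. If it holds for $l$, then $f_\gamma(\xi^l)-\min f_\gamma\le5\Delta_l/4$. The function $f_\gamma$ is $\mu$-strongly convex, so its minimizer is within distance $R$ of $\xi^l$. Theorem 1 gives
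$$\tilde F(\xi^{l+1})\le\min f_\gamma+\Delta_l/4+\Delta_l/4\le\min\tilde F+\Delta_{l+1}.$$
Since $2^{-J}\le\varepsilon/2$, the output has the stated accuracy.

It remains to count the calls. Define $\tilde\Sigma$ like $\Sigma$, with $X_{ij}$ in place of $x_{ij}$, and put $S_l=2^l\tilde\Sigma/\mu$. In phase $l$, the function $f_\gamma$ is $(\mu I+2\tilde\Sigma/\Delta_l)$-smooth. The phase therefore uses at most $2600\,\nu(10I+20S_l)$ calls. From $10+20s\le36\max\{1,s\}$ we get $\nu(10I+20S_l)\le6\nu(S_l)$.

By Cauchy interlacing, the $(k+j)$-th eigenvalue of $\tilde\Sigma$ is at most $\sigma_j$. Since $2^l<2/\varepsilon$, each of the $k$ largest eigenvalues of $S_l$ is at most $2(1+\kappa^2)/(\mu\varepsilon)\le(2D/(\mu\varepsilon))^2$. Hence
$$\nu(S_l)\le\nu(2^l\Sigma/\mu)+\Big\lceil2k\ln\frac{2D}{\mu\varepsilon}\Big\rceil.$$
Summing over $l$ proves (4). ∎

**Corollary 1.** *Suppose in addition that $\sigma_j\le j^{-\alpha}$ for all $j$, where $\alpha\ge1$. With $C_\alpha$ depending only on $\alpha$,*
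$$T\le C_\alpha\Big((\mu\varepsilon)^{-1/(\alpha+2)}+k\ln^2\frac{2D}{\mu\varepsilon}\Big).$$
*For the ordinary bias, with $D$ as in Remark 1, $T=O_\alpha((\mu\varepsilon)^{-1/(\alpha+2)})$.*

*Proof.* For $t>0$ we have $\sum_j\ln_+(t/j)\le\int_0^t\ln(t/x)\,dx=t$. Therefore
$$\sum_j\ln_+(s\sigma_j/n^2)\le\alpha(s/n^2)^{1/\alpha},$$
which is at most $n$ when $n\ge\alpha s^{1/(\alpha+2)}$. So $\nu(s\Sigma)\le1+\alpha s^{1/(\alpha+2)}$. Insert this in (4) and sum the geometric series. Both $J$ and $\ln^2(2/(\mu\varepsilon))$ are $O_\alpha((\mu\varepsilon)^{-1/(\alpha+2)})$, which gives the two claims. ∎

**Remark 4.** If a message can hold only one report, the agents flood their reports one after another. The number of rounds is then multiplied by $M$.

## 4 Lower Bounds

### 4.1 Matrix-Smooth Convex Functions

We require a method to call the oracle at its output, as Algorithm 1 does. This convention costs at most one call.

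**Theorem 3.** *Fix any $H\succeq0$ on $\mathbf R^d$ and any $R,\varepsilon>0$. For every deterministic method, even one that knows $H$, there is a convex $H$-smooth function with a minimizer of norm at most $R$ on which the method needs at least $\nu(HR^2/\varepsilon)/20$ calls to reach accuracy $\varepsilon$.*

*Proof.* **Parameters.** Assume $H=\operatorname{diag}(h_1,\dots,h_d)$ with nonincreasing entries. Put $a_i=h_iR^2/\varepsilon$ and $\nu=\nu(HR^2/\varepsilon)$. If $a_1<100$, then $\nu\le10$ and the claim is trivial. Otherwise let $m$ be the largest index with $a_m\ge100m^2$, and define
$$j_i=\Big\lfloor\log_{1024}\frac{a_i}{100m^2}\Big\rfloor\quad(i\le m),\qquad N=\sum_{i\le m}(j_i+1).$$
Take $n=20N\ge10(m+1)$. Then $a_i\le n^2$ for $i>m$, and $\sum_{i\le m}\ln_+(a_i/n^2)\le N\ln1024\le n$. Thus $\nu\le20N$, and it suffices to defeat the first $N$ calls. A method that stops earlier is padded with arbitrary calls.

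We construct a convex piecewise linear function $\Psi$ on $\mathbf R^m$ and set
$$\varphi(z)=\min_v\Big\{\Psi(v)+\tfrac12\|z-v\|^2\Big\},\qquad f(\xi)=\varphi(\sqrt{h_1}\xi_1,\dots,\sqrt{h_m}\xi_m).\tag{5}$$
The Moreau envelope $\varphi$ is convex and $I$-smooth, and has the same minimum and minimizers as $\Psi$. Its gradient is $z-v$, where $v$ attains the minimum in (5). So $f$ is $H$-smooth, and each call to $f$ is a call to $\varphi$.

**Construction.** The stages run through $j=j_1,j_1-1,\dots,0$. Put
$$I_j=\{i\le m:j_i\ge j\},\qquad r_j=2\cdot32^j\sqrt{m\varepsilon},\qquad G_j=\frac{r_j}{4m},\qquad V_j=G_jr_j=1024^j\varepsilon.$$
Stage $j$ has a center $c_j$ and a height $\zeta_j$, both zero in the first stage. It begins by introducing the function
$$W_j(v)=\zeta_j+2G_j\|v-c_j\|_\infty-12V_j,$$
and it lasts for $|I_j|$ calls.

At its $t$-th call $z$, choose the index $i\in I_j$, not yet used in this stage, that maximizes $|(z-c_j)_i|$. Let $\chi_i\in\{-1,1\}$ be the sign of that coordinate, with either sign allowed at zero, and introduce
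$$P_{j,t}(v)=\zeta_j+G_j\big(\chi_i(v-c_j)_i-tr_j/m\big).$$
Answer the call by (5), using the maximum $\Psi'$ of the functions introduced so far. At the end of the stage, set
$$c_{j-1}=c_j-4r_j\sum_{i\in I_j}\chi_ie_i,\qquad\zeta_{j-1}=\zeta_j-3V_j,$$
where $e_i$ are the coordinate vectors. The stages last $N$ calls in total. Let $\Psi$ be the maximum of all functions introduced. Note that every function of stage $j$ is at most $\zeta_j-4V_j$ at $c_{j-1}$.

**Two comparisons.** Let $\Omega_j=\{v:\|v-c_j\|_\infty\le12r_j\}$, so that $\Omega_{j-1}\subset\Omega_j$.

(i) *On $\Omega_j$, every function of an earlier stage $l>j$ is strictly below $W_j$.* Such a function is $2G_l$-Lipschitz for $\|\cdot\|_\infty$. On $\Omega_{l-1}\supseteq\Omega_j$ it is therefore at most $\zeta_l-4V_l+\frac{24}{32}V_l=\zeta_l-\frac{13}4V_l$. The quantity $\zeta_j-12V_j$ increases as $j$ decreases, so
$$W_j\ge\zeta_{l-1}-12V_{l-1}=\zeta_l-\big(3+\tfrac{12}{1024}\big)V_l>\zeta_l-\tfrac{13}4V_l.$$

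(ii) *Every function of a stage later than $j$ is at most $U_j:=\max\{W_j,\zeta_j-2V_j\}$ everywhere.* Put $\rho=\|v-c_j\|_\infty/r_j$. The functions of stage $j-1$, and also $U_{j-1}$, are at most
$$\zeta_{j-1}+2G_{j-1}\|v-c_{j-1}\|_\infty\le\zeta_j+V_j\Big(\frac{\rho+4}{16}-3\Big)\le\zeta_j+V_j\max\{2\rho-12,-2\}=U_j(v).$$
The claim follows by induction.

**Consistency.** Consider the $t$-th call $z$ of stage $j$, and let $v$ attain the minimum in (5) for $\Psi'$. We claim that $\Psi'(v)\ge U_j(v)$ and that $\Psi'(v)\ge P_{j,t'}(v)$ for all $t'>t$.

If $v\notin\Omega_j$, then $W_j(v)\ge\zeta_j+G_j\|v-c_j\|_\infty$, which gives both claims. If $v\in\Omega_j$, then by (i) only functions of stage $j$ are active at $v$. Since $z-v\in\partial\Psi'(v)$, we have $\|z-v\|_\infty\le2G_j=r_j/(2m)$. By the choice of $i$,
$$P_{j,t}(v)\ge\zeta_j+G_j\Big(|(z-c_j)_i|-\frac{(t+\frac12)r_j}m\Big)\ge P_{j,t'}(v).$$
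The middle expression is at least $\zeta_j-2V_j$, so both claims hold again.

With (ii), this shows that $\Psi(v)=\Psi'(v)$. Since $\Psi\ge\Psi'$, the same $v$ attains the minimum for $\Psi$. Thus every answer is correct for the final function, and every call has value at least $\zeta_j-2V_j\ge\zeta_0-2\varepsilon$.

**The minimum.** The point $c_{-1}$ lies in $\Omega_0$, so (i) gives $\min\Psi\le\Psi(c_{-1})\le\zeta_0-4\varepsilon$. Hence all $N$ calls have error at least $2\varepsilon$.

A minimizer $v^*$ exists because $W_0$ is coercive. From $W_0(v^*)\le\zeta_0-4\varepsilon$ we get $\|v^*-c_0\|_\infty\le4r_0$. Coordinate $i$ of the center moves only in stages $j\le j_i$, so $|v_i^*|\le4\sum_{j=0}^{j_i}r_j\le5r_{j_i}$. The definition of $j_i$ gives $25mr_{j_i}^2\le h_iR^2$. Therefore $\sum_{i\le m}(v_i^*)^2/h_i\le R^2$, and $f$ has a minimizer of norm at most $R$. ∎

### 4.2 Support Vector Machines over Networks

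The functions in Theorem 3 are not SVM objectives, so a separate example is needed. Consider the ordinary bias with $c_{ij}=0$.

In a *gradient-span protocol*, agent $i$ keeps a subspace $\mathcal V_i\subseteq\mathbf R^p$, initially $\{0\}$. Between rounds it may repeatedly adjoin vectors
$$\sum_j\phi\big(1-y_{ij}(w^\top x_{ij}+b)\big)\,y_{ij}x_{ij},\tag{6}$$
with any $w\in\mathcal V_i$, any $b\in\mathbf R$ and any function $\phi:\mathbf R\to\mathbf R$. In each round it adjoins the subspaces of its in-neighbours. Its output must have $w\in\mathcal V_i$. Message size is unlimited, but operations on single sampled examples are outside this class.

Algorithm 2 belongs to the class. By Gaussian symmetry, $\bar v-\xi_0$ lies in the span of the observed gradients, and so does $Q^{-1}g$.

**Theorem 4.** *Let $\alpha\ge1$, $0<\mu\le1$, $M\ge2$, $B\ge1$, and let $p\ge3$ be odd. There are a network and data in $\mathbf R^p$ satisfying Assumptions 1 and 2, with $\sigma_l\le l^{-\alpha}$ for all $l$, such that the following holds. After fewer than $(p-2)(M-1)B/2$ rounds of any gradient-span protocol, every output satisfies*
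$$F(w,b)-\min F\ge\min\Big\{\frac14,\ \frac1{1024\,\mu\,p^{\alpha+2}}\Big\}.$$

*Proof.* The network is the undirected path $1,\dots,M$ in rounds $B,2B,\dots$, and has no edges in other rounds. Write $p=2m+1$ and put
$$q=\lceil M/4\rceil,\qquad\theta=\frac{p^{-\alpha/2}}{32\sqrt m},\qquad a_l=\frac{8mM\theta}q(e_l-e_{l+1})\quad(1\le l\le2m).$$
Each agent has $8m$ examples:

- $4m$ copies of $(0,+1)$;
- $2m$ copies of $(-4\theta e_1,-1)$;
- $2m$ further examples with label $+1$. Their features are $\pm a_l$ with $l$ odd for the first $q$ agents, $\pm a_l$ with $l$ even for the last $q$ agents, and zero for the others.

We have $\|a_l\|^2\le2048m^2\theta^2\le1$, $4\theta\le1$, and $\Sigma\preceq(256m+4)\theta^2I\preceq p^{-\alpha}I$. The data are therefore admissible.

The third group contributes a term to $F$ that is $\frac14$-Lipschitz in $b$ and equals $\theta\sum_l|w_l-w_{l+1}|$ at $b=1$. Hence
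$$F(w,b)\ge\frac{(1-b)_+}2+\frac{1+b}4-\frac{|b-1|}4-\theta w_1+\theta\sum_l|w_l-w_{l+1}|\ge\frac12-\theta w_p.$$
Now take $b=1$ and $w=(t,\dots,t)$ with $t=\min\{\theta/(\mu p),1/(2\theta)\}$. This gives
$$\min F\le\frac12-\theta t+\frac{\mu pt^2}2\le\frac12-\min\Big\{\frac{\theta^2}{2\mu p},\frac14\Big\}.$$
So every output with $w_p=0$ has the stated error.

Let $E_l=\operatorname{span}(e_1,\dots,e_l)$ for $l\ge1$. If $w\in E_l$ and $l'>l$, the terms of $a_{l'}$ and $-a_{l'}$ cancel in (6). An agent can therefore leave $E_l$ by local operations only if it holds $a_l$. For $l\ge2$, such an agent does not hold $a_{l-1}$. It must first receive a vector outside $E_{l-1}$, and such vectors originate only at the opposite end of the path.

The two end groups are at distance $M-2q+1\ge(M-1)/2$. Leaving $E_{p-1}$ requires $p-2$ successive crossings, and hence at least $(p-2)(M-1)B/2$ rounds. ∎

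For fixed $\alpha$, $\varepsilon<1/4$ and sufficiently small $\mu\varepsilon$, choose the largest odd $p$ with $1024\mu\varepsilon p^{\alpha+2}<1$. Theorem 4 and Corollary 1 then show that the worst-case number of rounds among gradient-span protocols is
$$\Theta_\alpha\big(MB(\mu\varepsilon)^{-1/(\alpha+2)}\big).$$

## 5 Conclusions

We determined the deterministic gradient complexity of matrix-smooth convex minimization for every spectrum, up to absolute constants, and attained it without knowledge of the matrix. The resulting distributed SVM algorithm needs no strong convexity in the bias and adapts to the spectrum of the data. For polynomial eigenvalue decay, its number of rounds has the optimal order among gradient-span protocols. The algorithm uses full local gradients and centroid computations, and we have not tested it numerically. Cheaper iterations, single-sample gradients and a version of Theorem 3 for randomized methods are left for future work.
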